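# HOW MANY AUDITS DOES A NEARLY UNBIASED JUDGE NEED?

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A bandit learner that relies on an LLM judge must audit it even when the judge happens to be accurate. We determine how the necessary number of audits depends on the size of the bias. In the $d$-dimensional linear proxy–clean model with a fixed action set, we require clean regret at most $\varepsilon T$ against every judge, and count the audits spent on judges whose bias vector has norm at most $\zeta$. Up to logarithms, the minimax count is $d/\varepsilon^2$ for $\zeta\le\varepsilon/\sqrt d$. It then grows as $d^{4/3}\zeta^{2/3}/\varepsilon^{8/3}$, until it jumps from $d^{4/3}/\varepsilon^2$ to $d^2/\varepsilon^2$ across a constant-factor window around $\zeta=\varepsilon$. One learner attains all three rates without knowing $\zeta$. As a consequence, we obtain the dimension dependence of the robustness–adaptation trade-off under uniform auditing. A minimax-robust learner can have regret $\widetilde O(d\sqrt T+T/\sqrt B)$ on unbiased judges, with no polynomial dependence on $d$ in the budget term.

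## 1 INTRODUCTION

Anonymous (2027) study linear bandits in which a biased judge scores every action and at most $B$ rounds can be audited for a clean reward. Their algorithm PACE-U has clean regret $\widetilde O(dT/\sqrt B)$. Thus about $d^2/\varepsilon^2$ audits guarantee average regret $\varepsilon$, which is also the cost of learning without a judge. They further show that robustness has a price even when the judge is exactly unbiased.

A deployed judge is at best *nearly* unbiased. This suggests a question: **how biased can a judge be before checking it costs as much as replacing it?**

The difficulty is that a small bias can disguise a large one. A bias too small to matter, if concentrated in a few directions, distorts a typical score as much as a harmful bias spread over all directions. The learner must tell these apart using only the available actions.

Our contributions are:

- **Audit complexity.** We find the minimax number of audits, up to logarithms:

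| Bias norm | Audits |
|---|---|
| $\zeta\le\varepsilon/\sqrt d$ | $d/\varepsilon^2$ |
| $\varepsilon/\sqrt d\le\zeta\le\varepsilon/1024$ | $d^{4/3}\zeta^{2/3}/\varepsilon^{8/3}$ |
| $\zeta\ge8\varepsilon$ | $d^2/\varepsilon^2$ |

- **Algorithm.** We introduce Screen-and-Steer Certification (SSC), a test that works on every finite action set. It screens a limited family of actions and steers a second batch of audits using the outcomes of a first.
- **Uniform auditing.** We determine the robustness–adaptation frontier, including its dependence on $d$ and $\zeta$.

## 2 RELATED WORKS

**Bandits with Audited Proxies.** The feedback model is that of Anonymous (2027), and Efroni et al. (2021) obtain the $dT/\sqrt B$ rate without a proxy. Ghasemi & Crowley (2026) use audits to learn which evaluators to trust. Lee & Kosorok (2026) allocate audits after seeing the proxy. We ask how much of the budget a robust learner can leave unspent on a good judge.

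**Hints and Value Estimation.** Lattimore (2015) determines the price of favoring one of finitely many arms, and Cutkosky et al. (2022) treat an action hint on the Euclidean ball. On the ball, about $d/\varepsilon^2$ samples suffice to estimate the norm of the parameter (Cutkosky et al., 2022; Maiti et al., 2026).

The closest work is Meisami (2026). It shows that estimating the optimal value takes between $d/\varepsilon^2$ and $d^2/\varepsilon^2$ samples on general action sets, and order $d^2/(\varepsilon^2\log d)$ on the cube. It also gives an estimator on the ball whose second query is computed from first-stage data. Our steering step has this form, but on a general action set the desired query need not be playable.

**Tolerant Testing.** Canonne et al. (2022) and Kania et al. (2025) describe how testing becomes harder as the null hypothesis is enlarged. They also find a free regime followed by an interpolating one. Their observations are passive, whereas our exponent comes from adaptive measurements confined to an action set.

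## 3 PROBLEM FORMULATION

An instance has a known finite action set $\mathcal A$ in the unit ball of $\mathbb R^d$, and unknown parameters $\theta_c,\theta_p$ in that ball. Playing $a$ generates a fresh pair $(R^p,R^c)$ with means $\langle a,\theta_p\rangle,\langle a,\theta_c\rangle\in[0,1]$. Each reward has 1-sub-Gaussian noise, and the two noises may be dependent.

The proxy $R^p$ is always observed. The clean reward $R^c$ is observed when the round is audited, written $M_t=1$, and $\sum_tM_t\le B$. The bias vector is $\theta_b=\theta_p-\theta_c$. We write $|\cdot|$ for the Euclidean norm.

For $j\in\{c,p\}$, let $\mathrm{gap}_j(a)=\max_{a'}\langle a'-a,\theta_j\rangle$, and let $\mathrm{Reg}_c(T)=\sum_t\mathrm{gap}_c(A_t)$. A learner is *$\varepsilon$-robust* if $\mathbb E\,\mathrm{Reg}_c(T)\le\varepsilon T$ on every instance. The audit complexity is

$$\mathsf N(\zeta)=\inf_{\varepsilon\text{-robust learners}}\ \sup_{\text{instances with }|\theta_b|\le\zeta}\ \mathbb E\sum_{t=1}^TM_t .$$

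Under *uniform auditing*, each round is audited independently with probability $B/T$, after the action is chosen, until the budget runs out. Checking the judge then costs regret. Let $\mathcal B_\zeta$ consist of the instances with $|\theta_b|\le\zeta$ and $\mathrm{gap}_c\le2\,\mathrm{gap}_p$ on $\mathcal A$. Simply trusting such a judge works well, and $\mathcal B_0$ is the zero-bias class. Define

$$\mathsf R(\zeta)=\inf_{\substack{\varepsilon\text{-robust learners}\\ \text{with uniform auditing}}}\ \sup_{\mathcal B_\zeta}\ \mathbb E\,\mathrm{Reg}_c(T).$$

Throughout, $c$ and $C$ are positive absolute constants, $g$ is a standard Gaussian vector, and $\langle A,A'\rangle=\operatorname{tr}(A^\top A')$ for matrices.

## 4 METHOD

Fix $X\subseteq\mathcal A$, a scale $\lambda\in(0,1]$, and a tolerance $\zeta\le\lambda/16$. SSC should accept when $|\theta_b|\le\zeta$ and reject when $\max_{a\in X}|\langle a,\theta_b\rangle|\ge2\lambda$. We work in the span of $X$ and project $\theta_b$ onto it, so $d$ serves only as an upper bound on the dimension.

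### 4.1 ESTIMATOR CONSTRUCTION

Let $K=\operatorname{conv}(X\cup-X)$, let $\|\cdot\|_K$ be the norm with unit ball $K$, and let $\mathcal D=\operatorname{conv}\{xx^\top:x\in K\}$.

To *query* $x\in K$, draw a signed action $\pm a$ with mean $x$, play and audit $a$, and return $\pm(R^p-R^c)$. The response has mean $\langle x,\theta_b\rangle$ and $C$-sub-Gaussian noise. Subtracting $\langle x,\tilde\theta\rangle$ gives a query for $\psi=\theta_b-\tilde\theta$, for any known $\tilde\theta$. The next two lemmas hold for every $|\psi|\le3$.

**Lemma 1 (Linear Estimates).** *For $V\in\mathcal D$ and $n\ge d$, $O(n)$ queries give $\xi=V^{1/2}\psi+e$, where $e$ is centered and $\operatorname{Cov}(e)\preceq CI/n$. Moreover:*

*(i) Every seminorm $\nu$ satisfies $\mathbb E\nu(e)^2\le C\log(2n)\,\mathbb E\nu(g)^2/n$.*

*(ii) For finite $Y\subseteq K$, $Cd\big(\min\{d,\log|Y|\}+\log(2/\delta)\big)/\lambda^2$ queries estimate all $\langle y,\psi\rangle$, $y\in Y$, within $\lambda$ with probability at least $1-\delta$.*

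**Lemma 2 (Mean Squared Bias).** *For $U\in\mathcal D$ and a power of two $n\ge2$, $O(n\log n)$ queries give an unbiased estimate of $S=\psi^\top U\psi$ with variance at most $C(S/n+n^{-2})\log n$.*

### 4.2 SCREENS AND A SEPARATING QUADRATIC FORM

Set

$$\gamma=\frac{\lambda^2}{600d},\qquad r=\max\{1,\lceil8\zeta^2/\gamma\rceil\},\qquad s=r^{1/3}.$$

A *screen* is a finite set $Y\subseteq K$ with $\log|Y|\le Cs\log^2(d+1)$. For positive definite $V\in\mathcal D$, define a norm on matrices by

$$\|Z\|_{(V)}=\max\Big\{\|Z\|_{\rm op},\ s^{-1}\big(\mathbb E\|V^{1/2}Zg\|_K^2\big)^{1/2}\Big\}.$$

The second term ensures that a query computed from noisy data remains playable after modest rescaling.

**Proposition 1 (Separation).** *There are $U,V\in\mathcal D$ with $V\succ0$, a matrix $Z$ with $\|Z\|_{(V)}\le1$, and a random screen $Y$ with the following property. Put*

$$Q(\psi)=\psi^\top U\psi+\psi^\top V^{1/2}ZV^{1/2}\psi,\qquad q_0=\max_{|\psi_0|\le2\zeta}Q(\psi_0).$$

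*Every $\psi$ with $|\psi|\le3$ and $\max_{x\in K}\langle x,\psi\rangle\ge\lambda$ satisfies*

$$Q(\psi)\ge q_0+\gamma/2\qquad\text{or}\qquad\Pr\Big(\max_{y\in Y}\langle y,\psi\rangle\ge\lambda/4\Big)\ge1/8 .$$

### 4.3 SCREEN-AND-STEER CERTIFICATION

Take the objects of Proposition 1, and put $\bar V=(U+V)/2$ and $\nu(v)=\|V^{1/2}Zv\|_K$. Choose a large constant $C_1$ and then a much larger constant $C_2$. Let $n\ge2$ be the least power of two with $n\ge C_2(s/\gamma)\log n$. Each step uses fresh queries.

1. **Recenter.** Query $n$ independent points $x_i$ with $\mathbb Ex_ix_i^\top=\bar V$, obtaining responses $y_i$, and put $b=n^{-1}\sum_iy_ix_i$. Obtain the estimate $\xi$ of $V^{1/2}\theta_b$ from Lemma 1. Find $\tilde\theta$ with
$$|\tilde\theta|\le\zeta,\qquad|b-\bar V\tilde\theta|\le C_1/\sqrt n,\qquad\nu(\xi-V^{1/2}\tilde\theta)\le C_1s\sqrt{(\log n)/n}.$$
Reject if none exists. Otherwise put $\psi=\theta_b-\tilde\theta$.
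2. **Check the size.** Estimate $\psi^\top\bar V\psi$ by Lemma 2. Reject if the estimate exceeds $8C_1\gamma s$.
3. **Steer.** Obtain an estimate $\xi'$ of $V^{1/2}\psi$ from Lemma 1, and put $p=V^{1/2}Z\xi'$. Query $p/\|p\|_K$ a total of $n$ times and multiply the average by $\|p\|_K$, using zero if $p=0$. Add the Lemma 2 estimate of $\psi^\top U\psi$. Reject if the sum exceeds $q_0+\gamma/4$.
4. **Screen.** Draw 40 independent copies of $Y$, and estimate $\langle y,\psi\rangle$ within $\lambda/20$ on their union. Reject if some estimate exceeds $3\lambda/16$. Otherwise accept.

SSC returns the majority vote of $O(\log(2/\delta))$ independent runs.

### 4.4 SSC-ELIM: A LEARNER THAT DOES NOT KNOW THE BIAS

We insert SSC into phased elimination (Lattimore & Szepesvári, 2020). Let $X_0=\mathcal A$, $\lambda_j=2^{-j}$ and $\delta=T^{-2}$. Let $J$ be the first index with $\lambda_J\le\varepsilon/32$. Phase $j$ has three steps.

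1. If $j\le J$, run SSC on $X_j$ at scale $\lambda_j$ with tolerances $2^{-i}\lambda_j/16$, for $i=\lceil\log_2d\rceil,\dots,0$. Stop at the first acceptance.
2. Estimate the means on $X_j$ within $\lambda_j$ by Lemma 1(ii), applied to a single reward source. Use clean rewards if $j\le J$ and every test rejected. Otherwise use proxy rewards.
3. Let $X_{j+1}$ contain the actions whose estimate is within $6\lambda_j$ of the largest.

Under uniform auditing, the learner obtains each required audit by repeating the action until it is audited. If the budget runs out, it restarts elimination using only the proxy.

## 5 FUNDAMENTAL LIMITS AND THEORETICAL ANALYSIS

We first state the guarantee for the test, and then show that the resulting learner is optimal.

**Theorem 1 (Certification Guarantee for SSC).** *Let $\lambda\in(0,1]$ and $0\le\zeta\le\lambda/16$. On every finite $X$ in the unit ball, SSC uses at most*

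$$C\,\frac{d+d^{4/3}(\zeta/\lambda)^{2/3}}{\lambda^2}\,\log^2\frac{2d}{\lambda}\,\log\frac2\delta$$

*audits. With probability at least $1-\delta$, it accepts if $|\theta_b|\le\zeta$ and rejects if $\max_{a\in X}|\langle a,\theta_b\rangle|\ge2\lambda$.*

The proof is in Appendix A. For the remaining results, assume that, for a sufficiently large absolute constant $C$,

$$d\ge C,\qquad0<\varepsilon\le1/C,\qquad d^2\varepsilon^{-2}\log^CT\le B\le T.\tag{1}$$

Up to logarithms, the budget condition is necessary for an $\varepsilon$-robust learner to exist (Appendix C.4). Write

$$d_\zeta=d+d^{4/3}(\zeta/\varepsilon)^{2/3},$$

and let tildes hide powers of $\log T$.

**Theorem 2 (Audit Complexity).** *Under (1):*

*(i) **(Small Bias).** If $\zeta\le\varepsilon/1024$, then $\mathsf N(\zeta)=\widetilde\Theta(d_\zeta/\varepsilon^2)$.*

*(ii) **(Large Bias).** If $\zeta\ge8\varepsilon$, then $\mathsf N(\zeta)=\widetilde\Theta(d^2/\varepsilon^2)$.*

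*SSC-Elim attains these rates simultaneously for all such $\zeta$.*

Here is an informal reading of the exponent. Call $d/\varepsilon^2$ audits one unit, and put $k=d\zeta^2/\varepsilon^2$. A bias of norm $\zeta$ in $k$ directions and a bias of norm $\varepsilon$ in $d$ directions both shift a typical score by $\varepsilon/\sqrt d$. Measure shifts relative to this size.

If there are only $e^s$ essentially different actions, then $s$ units screen them all. If there are more, $s$ units learn an $s/k$ fraction of the variance of the small bias, and some actions then have a predictable shift of $s/\sqrt k$. Another $s$ units check this prediction to precision $1/\sqrt s$. The two sizes agree when $s^3=k$.

**Theorem 3 (Robustness–Adaptation Frontier).** *Under (1), let $G=\varepsilon T$ and $\zeta\le\varepsilon/1024$. Then*

$$\mathsf R(\zeta)=\widetilde\Theta\Big(d\sqrt T+\frac{d_\zeta\,T^2}{BG}\Big).$$

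The upper bounds are proved in Appendix B and the lower bounds in Appendix C.

**Comparison with the zero-bias trade-off.** Theorem 2(ii) of Anonymous (2027) gives the lower bound $T^2/(128BG)$ for bounded rewards. In the sub-Gaussian model, Theorem 3 shows that the rate at $\zeta=0$ is $d\sqrt T+dT^2/(BG)$. At the minimax level $G=\widetilde\Theta(dT/\sqrt B)$, this is $d\sqrt T+T/\sqrt B$. Robustness is therefore free on unbiased judges, up to logarithms, once $B\ge T/d^2$.

**Comparison with value estimation.** One could certify a judge by estimating $\max_a|\langle a,\theta_b\rangle|$. On the cube, that estimate needs order $d^2/(\lambda^2\log d)$ samples (Meisami, 2026). Up to logarithms, SSC improves on this worst case by a factor between $d^{2/3}$ and $d$.

## 6 CONCLUSION

Bias below $\varepsilon/\sqrt d$ adds no audit cost, and checking a judge stays polynomially cheaper than replacing it until the bias reaches order $\varepsilon$. These results are information-theoretic and concern a fixed action set. Proposition 1 uses a fixed point, so we claim no computational efficiency. We also do not locate the jump within the window $[\varepsilon/1024,8\varepsilon]$.

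## A ANALYSIS OF SSC

### A.1 RESULTS USED

- **Sparsification** (Batson et al., 2012). If $A=\sum_iv_iv_i^\top$ in $\mathbb R^m$, there are weights $w_i\ge0$, at most $4m$ of them nonzero, with $A\preceq\sum_iw_iv_iv_i^\top\preceq9A$.
- **Pisier's K-convexity bound** (Pisier, 1989). If $f$ is measurable with values in $K$ and $J=\mathbb E[f(g)g^\top]$, then $(\mathbb E\|Jg\|_K^2)^{1/2}\le C\log(d+1)$.
- **Sudakov's inequality** (Vershynin, 2018). A set $S$ with $\mathbb E\sup_{x\in S}\langle x,g\rangle=w$ can be covered by $\exp(Cw^2/\eta^2)$ balls of radius $\eta$.
- **Ky Fan's inequality** (Fan, 1972). Let $\mathcal P$ be compact and convex. Suppose $F:\mathcal P^2\to\mathbb R$ is continuous in its first argument, convex in its second, and satisfies $F(\rho,\rho)\ge\gamma$ for all $\rho$. Then some $\rho^*$ has $F(\rho^*,\rho)\ge\gamma$ for all $\rho$.

### A.2 PROOFS OF THE ESTIMATION LEMMAS

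*Proof of Lemma 1.* Write $V=\sum_ip_ix_ix_i^\top$ and sparsify the vectors $\sqrt{p_i}(x_i,1)$. This gives at most $4(d+1)$ positive weights with $\sum_iw_ix_ix_i^\top\succeq V$ and $\sum_iw_i\le9$. Query $x_i$ exactly $\lceil nw_i\rceil$ times, and multiply the least-squares estimate by $V^{1/2}$.

The design matrix dominates $nV$. Hence $e=\sum_j\eta_jv_j$, where the $O(n)$ noises $\eta_j$ are independent, centered and $C$-sub-Gaussian, and the $v_j$ are deterministic with $\sum_jv_jv_j^\top\preceq I/n$.

For (i), symmetrization, the contraction principle, and comparison of random signs with Gaussians give

$$\mathbb E\nu(e)^2\le C\,\mathbb E\max_j\eta_j^2\cdot\mathbb E\nu\Big(\sum_jg_jv_j\Big)^2\le C\log(2n)\,\mathbb E\nu(g)^2/n.$$

For (ii), the Kiefer–Wolfowitz theorem (Lattimore & Szepesvári, 2020) gives $V\in\mathcal D$ such that each $y\in Y$ equals $V^{1/2}w_y$ with $|w_y|^2\le d$. Estimate $\langle y,\psi\rangle$ by $\langle w_y,\xi\rangle$. Each error is $C\sqrt{d/n}$-sub-Gaussian, so a union bound gives the $\log|Y|$ term. The $d$ term follows because $|e|^2\le C(d+\log(2/\delta))/n$ with probability at least $1-\delta$. □

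*Proof of Lemma 2.* We use a multilevel scheme in the spirit of Levin's work-investment strategy (Goldreich, 2017). Draw $x$ with $\mathbb Exx^\top=U$, put $y=\langle x,\psi\rangle$, and query $x$ repeatedly.

Let $\tau$ be the first $m\in\{1,2,4,\dots,n\}$ at which the sum of the first $m$ responses has absolute value at least $C_0\sqrt{m\log n}$. Put $\tau=n$ if there is none. Choose $C_0\ge4$ so that the noise sum exceeds half this threshold with probability at most $n^{-2}$.

If $m<n$ and $my^2\le1$, then $\Pr(\tau=m\mid x)\le n^{-2}$. If $my^2\ge4C_0^2\log n$, then $\Pr(\tau>m\mid x)\le n^{-2}$. Since $|y|\le3$, it follows that

$$\mathbb E[1/\tau\mid x]\le y^2+2/n,\qquad y^2\,\mathbb E[\tau\mid x]\le C\log n.$$

For each $m$, draw $n/m$ independent points. At each point, use $m$ queries to evaluate $\mathbf 1\{\tau=m\}$, and two further batches of $m$ queries to form averages $Y'$ and $Y''$. Average $\mathbf 1\{\tau=m\}Y'Y''$ over the points, and sum over $m$. The result has mean $\mathbb Ey^2=S$ and variance at most

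$$\sum_m\frac mn\,\mathbb E\big[\mathbf 1\{\tau=m\}(y^2+C/m)^2\big]\le\frac Cn\,\mathbb E[\tau y^4+1/\tau]\le C\Big(\frac Sn+\frac1{n^2}\Big)\log n.\qquad\square$$

### A.3 PROOF OF PROPOSITION 1

Let $\Omega$ be the compact set of triples $(x,\psi,\psi_0)$ with $x\in K$, $|\psi|\le3$, $\langle x,\psi\rangle\ge\lambda$ and $|\psi_0|\le2\zeta$. If $\Omega$ is empty, there is nothing to prove. Fix a positive definite $V_0\in\mathcal D$. For a probability measure $\rho$ on $\Omega$, put

$$V_\rho=\tfrac12(V_0+\mathbb E_\rho xx^\top),\qquad\Delta_\rho=\mathbb E_\rho[\psi\psi^\top-\psi_0\psi_0^\top].$$

Let $\chi_Y(\psi)$ be $4\max_{y\in Y}\langle y,\psi\rangle/\lambda-1$, clipped to $[0,1]$. Define

$$F(V,\rho)=2\gamma\sup_{\text{screens }Y}\mathbb E_\rho\chi_Y(\psi)+\sup_{U\in\mathcal D}\langle U,\Delta_\rho\rangle+\sup_{\|Z\|_{(V)}\le1}\langle Z,V^{1/2}\Delta_\rho V^{1/2}\rangle.$$

All three terms are nonnegative. Steps 1–3 show that $F(V_\rho,\rho)\ge\gamma$. For this, we may assume that the first and third terms are below $\gamma$. Write $V=V_\rho$, $\Delta=\Delta_\rho$, $\Gamma=V^{1/2}\Delta V^{1/2}$ and $\Sigma_0=\mathbb E\psi_0\psi_0^\top$.

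**Step 1: If steering fails, the actions cluster.** By Hahn–Banach, $\Gamma=\Gamma_1+\Gamma_2$, where $\Gamma_2$ has trace norm at most $\gamma$ and

$$\langle Z,\Gamma_1\rangle\le(\gamma/s)\big(\mathbb E\|V^{1/2}Zg\|_K^2\big)^{1/2}\quad\text{for all }Z.$$

Put $\Phi=V^{-1/2}\Gamma_1$. Let $f(g)$ maximize $\langle x,\Phi g\rangle$ over $K$, and let $J=\mathbb E[f(g)g^\top]$. Taking $Z=V^{-1/2}J$ and applying Pisier's bound gives

$$\mathbb E\max_{x\in K}\langle\Phi^\top x,g\rangle=\langle J,\Phi\rangle\le C(\gamma/s)\log(d+1).$$

By Sudakov's inequality, $K$ splits into at most $\exp(Crs^{-2}\log^2(d+1))$ cells whose images under $\Phi^\top$ have diameter at most $\gamma/\sqrt r$.

Let $\bar x$ be the conditional mean of $x$ under $\rho$ given its cell. Since $r=s^3$, the values of $\bar x$ form a screen. Put $z=x-\bar x$ and $W=\mathbb Ezz^\top$. Then

$$|\Phi^\top z|\le\gamma/\sqrt r,\qquad W\preceq\mathbb Exx^\top\preceq2V,\qquad W/4\in\mathcal D.\tag{2}$$

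**Step 2: If screening fails, the residual carries signal.** The first term of $F$ is below $\gamma$, so $\langle\bar x,\psi\rangle\ge\lambda/2$ has probability below $1/2$. Hence $\mathbb E|\langle z,\psi\rangle|\ge\lambda/4$.

Let $\Gamma_\pm$ be the positive and negative parts of $\Gamma$, and put $\Delta_\pm=V^{-1/2}\Gamma_\pm V^{-1/2}$. Then $\mathbb E\psi\psi^\top\preceq\Sigma_0+\Delta_+$. Applying the pseudoinverse of $[\Sigma_0^{1/2},\Delta_+^{1/2}]$ to $\psi$ gives

$$\psi=\Sigma_0^{1/2}u+\Delta_+^{1/2}v,\qquad\mathbb Euu^\top\preceq I,\quad\mathbb Evv^\top\preceq I.$$

By Cauchy–Schwarz,

$$\lambda/4\le\sqrt{\operatorname{tr}W\operatorname{tr}\Sigma_0}+\sqrt{d\langle W,\Delta_+\rangle}\le\lambda/8+\sqrt{d\langle W,\Delta_+\rangle}.$$

Thus $\langle W,\Delta_+\rangle\ge\lambda^2/(64d)\ge9\gamma$.

**Step 3: A small bias cannot cancel this signal.** Put $w=V^{-1/2}z$, so that $\mathbb Eww^\top\preceq2I$. Let $P$ project onto eigenvectors for the $r$ most negative eigenvalues of $\Gamma$, or for all negative eigenvalues if there are fewer. Since $\Gamma_-P=-\Gamma P$, (2) gives

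$$\mathbb Ew^\top\Gamma_-Pw=-\mathbb E\langle\Phi^\top z,Pw\rangle-\operatorname{tr}(\Gamma_2P\,\mathbb Eww^\top)\le\frac\gamma{\sqrt r}\sqrt{2r}+2\gamma\le4\gamma.$$

Write $\sigma_i$ for eigenvalues in decreasing order. Since $-\Gamma\preceq V^{1/2}\Sigma_0V^{1/2}$ and $\operatorname{tr}V\le1$,

$$\operatorname{tr}\big(\Gamma_-(I-P)\big)\le\sum_{i>r}\sigma_i(V^{1/2}\Sigma_0V^{1/2})\le\sigma_{r+1}(V)\operatorname{tr}\Sigma_0\le\frac{4\zeta^2}r\le\frac\gamma2.$$

The second inequality bounds the sum by the trace on the complement of the top $r$ eigenvectors of $V$. Therefore $\langle W,\Delta_-\rangle=\mathbb Ew^\top\Gamma_-w\le5\gamma$. The choice $U=W/4$ now shows that the second term of $F$ is at least $\gamma$.

**Step 4: One form works for all biases.** The probability measures on $\Omega$ form a weakly compact convex set. The function $F(V_\rho,\rho')$ is convex in $\rho'$. It is continuous in $\rho$, because the norm $\|\cdot\|_{(V)}$ and its dual vary continuously with $V$. Ky Fan's inequality gives a single $V$ with $F(V,\rho')\ge\gamma$ for every $\rho'$.

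For this $V$, apply the minimax theorem to the bilinear game between $\rho'$ and triples consisting of $U$, $Z$ and a finitely supported law of screens. Some triple satisfies

$$2\gamma\,\mathbb E_Y\chi_Y(\psi)+Q(\psi)-Q(\psi_0)\ge3\gamma/4\quad\text{throughout }\Omega.$$

Choose $\psi_0$ to attain $q_0$. If $Q(\psi)<q_0+\gamma/2$, then $\mathbb E_Y\chi_Y(\psi)\ge1/8$, which implies the second alternative. □

### A.4 PROOF OF THEOREM 1

**Step 1: Recentering.** We have $\mathbb E|b-\bar V\theta_b|^2\le C/n$ and $\mathbb E\nu(g)^2\le s^2$. By Lemma 1(i) and Markov's inequality, $\theta_b$ satisfies the last two recentering constraints with probability at least $0.99$. On this event, any feasible $\tilde\theta$ gives

$$|\bar V\psi|\le2C_1/\sqrt n,\qquad\nu(V^{1/2}\psi)\le2C_1s\sqrt{(\log n)/n}.\tag{3}$$

If $|\theta_b|\le\zeta$, then a feasible point exists and $|\psi|\le2\zeta$. In that case $\psi^\top\bar V\psi\le4C_1\zeta/\sqrt n\le4C_1\gamma s$, because $\zeta^2\le\gamma s^3$ and $n\ge s/\gamma$.

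**Step 2: The size check.** Condition on $\psi$, and put $S=\psi^\top\bar V\psi$. The estimate of $S$ has variance at most $C(S\gamma+\gamma^2)/C_2$. Its error is thus at most $(S+\gamma)/4$ with probability at least $0.99$. On this event, a judge with $|\theta_b|\le\zeta$ passes, and every passing judge has $S\le11C_1\gamma s$.

**Step 3: Steering.** The steering statistic is unbiased for $Q(\psi)$, and $\|p\|_K=\nu(\xi')$. Its variance is at most

$$\frac Cn\,\psi^\top V\psi+\frac Cn\,\mathbb E\nu(\xi')^2+C\Big(\frac{\psi^\top U\psi}n+\frac1{n^2}\Big)\log n\le\frac{CC_1^2}{C_2}\gamma^2.$$

The three terms come from the noise in $\xi'$, the queries at $p/\|p\|_K$, and Lemma 2. We used $\|Z\|_{\rm op}\le1$, (3), Lemma 1(i), and $\psi^\top(U+V)\psi=2S$. The error is therefore below $\gamma/5$ with probability at least $0.99$.

**Step 4: The decision.** Run the screen estimates with confidence $0.99$, and suppose all the preceding events hold. If $|\theta_b|\le\zeta$, then $Q(\psi)\le q_0$ and $\langle y,\psi\rangle\le\lambda/8$ on $K$, so the run accepts.

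If $\max_X|\langle a,\theta_b\rangle|\ge2\lambda$, then Proposition 1 applies to $\psi$. Either steering rejects, or screening rejects except with probability $(7/8)^{40}<0.01$.

One run thus errs with probability at most $0.05$. It uses $O(n\log n+ds\lambda^{-2}\log^2(d+1))$ audits, and $s\le C\big(1+(d\zeta^2/\lambda^2)^{1/3}\big)$. Majority voting completes the proof. □

## B UPPER BOUNDS IN THEOREMS 2 AND 3

SSC-Elim makes $O(\log^2T)$ calls to tests and estimators. Their guarantees all hold with probability at least $1-1/T$. The failure event adds at most one to the expected regret and to the expected audit count.

**Step 1: Robustness.** Phase $j\le J$ lasts $\widetilde O(d^2/\lambda_j^2)$ rounds, and later phases use no audits. So the learner always uses $\widetilde O(d^2/\varepsilon^2)\le B$ audits.

For $j\le J$, an acceptance implies bias at most $2\lambda_j$ on $X_j$. The estimates are therefore within $3\lambda_j$ of the clean means, whichever source is used. A clean-optimal action survives, and all survivors have clean gap at most $12\lambda_j$. The expected regret is at most $\widetilde O(d^2/\varepsilon)+3\varepsilon T/8+1\le\varepsilon T$. This also proves the upper bound in Theorem 2(ii).

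**Step 2: Audits on a good judge.** Suppose $|\theta_b|\le\zeta\le\varepsilon/1024$. Then $\zeta\le\lambda_J/16$, so phase $j\le J$ accepts at a tolerance of at most $\max\{2\zeta,\lambda_j/d\}$. It uses

$$n_j=\widetilde O\big(d\lambda_j^{-2}+d^{4/3}\zeta^{2/3}\lambda_j^{-8/3}\big)$$

audits. These sum to $\widetilde O(d_\zeta/\varepsilon^2)$.

**Step 3: Uniform auditing.** Couple the run with one that has no audit cap. The two agree until the time $\tau$ of the $B$-th audit. This time has mean $T$ and variance at most $T^2/B$, so $\mathbb E(T-\tau)_+\le T/\sqrt B$.

In the uncapped run, each required audit takes an independent geometric time with mean $T/B$. The worst-case expected regret is therefore at most

$$(T/B)\,\widetilde O(d^2/\varepsilon)+3\varepsilon T/8+T/\sqrt B+1\le\varepsilon T.$$

On $\mathcal B_\zeta$, every elimination uses the proxy, so actions in phase $j$ have proxy gap at most $16\lambda_j$. Splitting the phases at $\lambda_j=d/\sqrt T$ bounds the proxy regret of the estimation rounds by $\widetilde O(d\sqrt T)$. The same bound covers a restart. The tests add

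$$(T/B)\sum_{j\le J}16\lambda_jn_j=\widetilde O\big(d_\zeta T/(B\varepsilon)\big).$$

Clean regret is at most twice proxy regret on $\mathcal B_\zeta$. □

## C LOWER BOUNDS IN THEOREMS 2 AND 3

### C.1 REDUCTION TO TESTING

Let $\beta=100\varepsilon$, and let $\mathcal Y\subset\mathbb R^{d-1}$ be a finite set of vectors of norm at most $\sqrt2$. Use a safe action $a_0=(1/2,0)$ and risky actions $a_y=(1/2-2\beta,\,y/2)$ for $y\in\mathcal Y$. Put

$$\theta_p=(1/2,0),\qquad\theta_c=(1/2,v),\qquad|v|\le1/4.$$

The proxy is noiseless, and the clean noise is $\mathcal N(0,1/4)$. These instances are admissible, with $|\theta_b|=|v|$. Only audits of risky actions are informative, and each is equivalent to a query returning $\langle y,v\rangle+\mathcal N(0,1)$.

Let $\zeta\le\varepsilon/1024$. Call $v$ *benign* if $|v|\le\zeta$. Then all risky actions have clean gap in $[\beta/2,3\beta/2]$, and the instance lies in $\mathcal B_\zeta$. Call $v$ *harmful* if $|v|\le1/4$ and $\max_y\langle y,v\rangle\ge4\beta$. Then $a_0$ has clean gap at least $\beta$.

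**Lemma 3 (From Testing to Audits).** *Let $v$ be benign with probability at least $0.9$ under a prior $\pi_0$, and always harmful under a prior $\pi_1$. Suppose that, for every adaptive strategy with $n$ queries, the two transcript laws are within total variation $1/2$. Then every $\varepsilon$-robust learner audits risky actions at least $n/4$ times in expectation on some benign instance.*

*Proof.* Let $E$ be the event that the learner makes at most $n$ risky audits and plays $a_0$ at least $T/2$ times. A simulation with $n$ queries decides $E$. By Markov's inequality, $E$ has probability at most $0.02$ under $\pi_1$.

On a benign instance, more than $T/2$ risky plays occur with probability at most $0.04$. If the conclusion failed, $E$ would have probability at least $0.9(1-0.04-0.25)>0.52$ under $\pi_0$, a contradiction. □

For a first application, take $\mathcal Y=\{e_i\}$, let $\pi_0$ be the point mass at zero, and let $\pi_1$ be uniform on $\{4\beta e_i\}$. By convexity, the Kullback–Leibler divergence from the first transcript law to the second is at most $8n\beta^2/(d-1)$. By Pinsker's inequality, Lemma 3 applies with

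$$n=\lfloor cd/\varepsilon^2\rfloor.\tag{4}$$

### C.2 A SMALL BIAS THAT IMITATES A HARMFUL ONE

For a small constant $c_0$, set

$$m=\Big\lfloor\frac{d-1}2\Big\rfloor,\qquad\omega=\frac{64\beta^2}m,\qquad k=\Big\lfloor\frac{\zeta^2}{10\omega}\Big\rfloor\le m,\qquad H=c_0\Big(\frac k{\log d}\Big)^{1/3}.$$

Assume in this subsection that $H\ge8\log d$. Put $N=\lceil e^H\rceil$ and $n=\lfloor H/(100\omega)\rfloor$.

Consider queries indexed by $i\in[N]$ that return $\sqrt\omega X_i+\mathcal N(0,1)$. In the *independent model*, the $X_i$ are independent standard Gaussians. In the *linear model* of unit vectors $f_1,\dots,f_N$, we have $X_i=\langle f_i,g\rangle$ for a single Gaussian vector $g$.

**Lemma 4 (Low Rank Is Hard to Detect Adaptively).** *Let the $f_i$ be independent and uniform on the unit sphere of $\mathbb R^{k'}$, where $k\le k'\le d$. With probability at least $0.9$, the two models are within total variation $0.1$ for every adaptive $n$-query strategy, even one that knows the $f_i$.*

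*Proof.* **Step 1: Two geometric properties.** Write $\kappa_{ij}=\langle f_i,f_j\rangle$. Concentration on the sphere and a union bound give, with probability at least $0.95$,

$$\max_{i\ne j}|\kappa_{ij}|\le C\sqrt{H/k}\le1/(2H).\tag{5}$$

Let $\mathcal S$ be the set of matrices with $0\preceq\Sigma\preceq2I$ and $\operatorname{tr}\Sigma\le H$. For fixed $\Sigma\in\mathcal S$, Bernstein's inequality gives $g^\top\Sigma g\le CH$ and $|g|^2\ge k/2$, except with probability $N^{-2}$. Hence the probability that $d^3$ indices have $f_i^\top\Sigma f_i>2CH/k$ is at most $N^{-d^3}$.

The set $\mathcal S$ has a $1/k$-net in operator norm of size at most $(5k)^{d^2}$. A union bound gives, with probability at least $0.95$,

$$\#\{i:f_i^\top\Sigma f_i>C_3H/k\}\le d^3\quad\text{for every }\Sigma\in\mathcal S.\tag{6}$$

Fix vectors satisfying (5) and (6).

**Step 2: Other indices predict little.** Run the strategy in the independent model. At any time, let $w_i$ be $\omega$ times the number of queries at $i$, and let $b_i$ be $\sqrt\omega$ times the sum of their responses. Then $\sum_iw_i\le H$.

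The posterior mean of $X_i$ is $\mu_i=b_i/(1+w_i)$. It is a martingale with conditionally Gaussian increments and predictable variation $p_i=w_i/(1+w_i)$. Only one $\mu_j$ changes at each step. So

$$L_i=\sum_{j\ne i}\kappa_{ij}\mu_j$$

is a martingale of the same kind, with variation $A_i=\sum_{j\ne i}\kappa_{ij}^2p_j\le CH^2/k$.

Most indices have a much smaller variation. The matrix $\Sigma=\sum_jp_jf_jf_j^\top$ has trace at most $H$. Its operator norm equals that of $(\sqrt{p_ip_j}\,\kappa_{ij})_{ij}$, which is at most $1+H\max_{i\ne j}|\kappa_{ij}|\le2$. Since $A_i\le f_i^\top\Sigma f_i$ and $A_i$ is nondecreasing, (6) shows that at most $d^3$ indices ever have $A_i>C_3H/k$.

Split $L_i$ at the first step at which this threshold is exceeded. That step is identified once its query is chosen, before the response arrives.

- The increments before the crossing form $N$ martingales, each with variation at most $C_3H/k$.
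- List the crossing indices in order of crossing, breaking ties by index. The increments from the crossing onward form at most $d^3$ martingales, one for each position in the list, each with variation at most $CH^2/k$.

A conditionally Gaussian martingale with variation at most $a$ ever exceeds $x$ in absolute value with probability at most $2e^{-x^2/(2a)}$. Union bounds over the two families give

$$\mathbb E\max_{i,\ \text{time}}L_i^2\le CH^2(\log d)/k.\tag{7}$$

**Step 3: Comparing predictions.** On the same transcript, the posterior mean $\hat g$ in the linear model satisfies $\hat g=\sum_jf_j(b_j-w_j\langle f_j,\hat g\rangle)$. Put $\eta_i=\langle f_i,\hat g\rangle-\mu_i$. Taking the inner product with $f_i$ gives

$$(1+w_i)\eta_i=L_i-\sum_{j\ne i}\kappa_{ij}w_j\eta_j.$$

By (5), $\max_i|\eta_i|\le2\max_i|L_i|$.

The two predictive laws for a query at $i$ are Gaussian. Their means differ by $\sqrt\omega\,\eta_i$, and both variances lie in $[1,1+\omega]$. Their divergence is therefore at most $\omega\eta_i^2/2+\omega^2$. By the chain rule and (7), the divergence between the transcript laws is at most

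$$CH^3(\log d)/k+H\omega\le0.02.$$

Pinsker's inequality completes the proof. □

The next lemma is a soft-covering argument (Han & Verdú, 1993), made uniform over adaptive strategies.

**Lemma 5 (Hiding a Planted Vector).** *Let $u_1,\dots,u_N$ be independent standard Gaussian vectors in $\mathbb R^m$. Consider $n$ adaptive queries returning $\sqrt\omega\langle h,u\rangle+\mathcal N(0,1)$, with $|h|=1$. With probability at least $0.9$, the priors $u\sim\mathcal N(0,I)$ and $u\sim\mathrm{Unif}\{u_i\}$ give transcript laws within total variation $0.2$ for every strategy.*

*Proof.* Superlevel sets of quadratic polynomials on $\mathbb R^m$ have VC dimension at most $d^2$. By the VC uniform law of large numbers (Vershynin, 2018), with probability at least $0.9$ their empirical and Gaussian measures all differ by at most $Cd/\sqrt N$.

For a transcript, let $\Lambda(u)$ be its likelihood under $u$ divided by its likelihood under the Gaussian prior. Then $\mathbb E_g\Lambda(g)=1$, and $\log\Lambda$ is quadratic in $u$. Integrating over levels up to $A=N^{1/4}$ gives

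$$\frac1N\sum_i\Lambda(u_i)\ge1-\mathbb E_g(\Lambda(g)-A)_+-CdN^{-1/4}.$$

The left side is the density ratio of the two transcript laws. Their total variation distance is therefore at most $\Pr(\Lambda(u)>A)+CdN^{-1/4}$, where $u$ is Gaussian and generates the transcript.

Under this joint law, $\mathbb E\log\Lambda(u)$ is the mutual information between $u$ and the transcript. It is at most $n\omega/2$, because each query adds at most $\frac12\log(1+\omega)$. Also $\mathbb E(\log\Lambda(u))_-\le1$. Markov's inequality gives

$$\Pr(\Lambda(u)>A)\le(2n\omega+4)/H\le0.1.$$

Finally, $CdN^{-1/4}\le C/d\le0.1$. □

### C.3 PROOFS OF THEOREM 2(i) AND THEOREM 3

Suppose first that $H\ge8\log d$. Draw $f_i\in\mathbb R^k$ and $u_i\in\mathbb R^m$ as above, and put $h_i=u_i/|u_i|$. With positive probability, Lemma 4 holds for both $(f_i)$ and $(h_i)$, Lemma 5 holds, and $\sqrt m/2\le|u_i|\le2\sqrt m$ for all $i$. Fix such vectors. Take $\mathcal Y=\{(f_i,h_i)\}$, padded with zeros, and define

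$$\pi_0:\ v=(\sqrt\omega\,g,\,0),\qquad\pi_1:\ v=(0,\,\sqrt\omega\,u_I),\quad I\sim\mathrm{Unif}[N].$$

Under $\pi_0$, Markov's inequality gives $|v|^2\le10\omega k\le\zeta^2$ with probability at least $0.9$. Under $\pi_1$, we have $\langle(f_I,h_I),v\rangle=|v|\in[4\beta,16\beta]$, so $v$ is harmful.

Pass from $\pi_0$ to the independent model, then to the linear model of $(h_i)$, and then to $\pi_1$. The total variation distance is at most $0.1+0.1+0.2$. Lemma 3 therefore applies with $n\ge cdH/\varepsilon^2$.

If $H<8\log d$, use (4) instead. Since $d_\zeta\le Cd(k+1)^{1/3}$, in both cases some benign instance forces

$$\mathbb E[\text{risky audits}]\ge\frac{c\,d_\zeta}{\varepsilon^2\log^2d}.$$

This proves Theorem 2(i).

Under uniform auditing, $\mathbb E[\text{risky audits}]\le(B/T)\,\mathbb E[\text{risky plays}]$. Each risky play costs at least $\beta/2$ on a benign instance. Hence $\mathsf R(\zeta)\ge c\,d_\zeta T^2/(BG\log^2d)$.

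For the remaining term, Theorem 4 of Anonymous (2027) with $B=T$ gives regret at least $d\sqrt T/32$, on an admissible fixed action set, for any learner that sees all clean rewards and nothing else. Setting $R^p=R^c$ places those instances in $\mathcal B_0$. This proves Theorem 3. □

### C.4 PROOF OF THEOREM 2(ii)

This is the standard hypercube argument, also used in Theorem 4 of Anonymous (2027). In the construction of Appendix C.1, remove $a_0$ and put $m=d-1$. Take $\mathcal Y=\{\pm m^{-1/2}\}^m$ and $v\in8\varepsilon\mathcal Y$, so that $|\theta_b|=8\varepsilon\le\zeta$.

Flipping one sign of $v$ changes every query mean by $16\varepsilon/m$. Suppose the expected number of audits is at most $m^2/(256\varepsilon^2)$ on all these instances. Then neighboring instances have divergence at most $1/2$, and hence total variation distance at most $1/2$.

Averaged over $v$, each coordinate of each played action then has the wrong sign with probability at least $1/4$. A wrong sign costs $8\varepsilon/m$. The average regret is at least $2\varepsilon T$, which contradicts $\varepsilon$-robustness. □
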